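# Exact Worst-Case Asymptotics for Rényi-Divergence Stress Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Rényi stress test starts from a prescribed law for the likelihood ratio, admits every model whose Rényi divergences are no larger, and estimates a quantity of interest (QoI) by an optimized Hölder inequality. The true worst case lies between two computable numbers: the largest value among models with the prescribed law, and the Hölder bound. We determine where it lies for multiplicative QoIs of $n$ independent inputs. Generically the two numbers differ by a constant factor, and the worst case equals one of them up to an exponentially small relative error. A comparison of two variances decides which one. When the variances agree, the worst case divides the gap in a universal proportion, determined by the first pair of cumulants that differ. The proportion is about $0.305$ when these are the third cumulants.

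## 1. Introduction

Rényi divergences control how much a risk-sensitive expectation can change when the model changes [2]. Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang [1] turned this fact into a method for uncertainty quantification (UQ). The user specifies a tail scenario, the scenario generates an ambiguity set, and an inequality bounds the QoI over that set.

The method can be conservative in two places. The set may contain models more damaging than any that follow the scenario, and the inequality may exceed the value of every model in the set. We ask how the total loss is divided between these two steps. For large systems it turns out that, generically, one step causes essentially all of it.

### 1.1. Stress Tests, Saturating Models, and the UQ Bound

Let $P$ be a baseline model and $\Lambda:[0,\infty)\to[0,\infty]$, and write $M(\alpha)=e^{\Lambda(\alpha-1)}$. The ambiguity set of [1, Definition 2.3] is
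$$\mathcal U^\Lambda(P)=\{Q\ll P:\ E_P[(dQ/dP)^\alpha]\le M(\alpha)\text{ for all }\alpha>1\}.$$
A tail scenario is a probability measure $\mu$ on $[0,\infty)$ with mean one. It defines $\Lambda=\Lambda_\mu$ through $M(\alpha)=\int z^\alpha d\mu$. A model with $dQ/dP\sim\mu$ under $P$ meets every constraint with equality and is called *saturating*. The UQ bound is the following.

**Proposition 1.1** ([2]; [1, Theorem 5.9]). *For measurable $\tau\ge0$ and $Q\in\mathcal U^\Lambda(P)$,*
$$E_Q[\tau]\le H\equiv\inf_{c>1}\|\tau\|_{L^c(P)}M(p)^{1/p},\qquad p=c/(c-1).\tag{1}$$

We work in the usual scaling for risk-sensitive costs (see [3]). The baseline is $P^n$, the QoI is $\tau_n(x)=\prod_{i\le n}\tau(x_i)$, and the ambiguity set is $\mathcal U_n=\mathcal U^{n\Lambda}(P^n)$. This set contains every model whose one-step conditional laws lie in $\mathcal U^\Lambda(P)$. If $\Lambda=\Lambda_\mu$, it is generated by the law $\mu_n$ of a product of $n$ independent samples from $\mu$. Define
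$$W_n=\sup_{Q\in\mathcal U_n}E_Q[\tau_n],\qquad S_n=\sup\{E_Q[\tau_n]:dQ/dP^n\sim\mu_n\}.$$
Then
$$S_n\le W_n\le H^n.\tag{2}$$
Here $S_n$ is an integral of two quantile functions and $H$ is a one-dimensional minimum, whereas $W_n$ involves a continuum of constraints. Our problem is to locate $W_n$ in (2).

The tightness theorem [1, Theorem 6.3] covers scenarios whose likelihood ratio is proportional to a power of the QoI; there (2) collapses to equalities. Exact worst cases are also known when only one order is constrained [4, 5]. For event probabilities, Riess et al. [6] proved, in the two-sided setting of differential privacy, that combining orders does not improve on the best single order. The estimate (1) also appears as an upper bound for the associate norm of a grand Lebesgue space [7], and Gül [8] separates domination of power moments from convex order in robust testing. To our knowledge, the position of $W_n$ in (2) has not been determined for general $\tau$ and $\mu$.

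### 1.2. Outline of the Results

Section 2 attaches one cumulant sequence to the QoI and another to the scenario. Their first terms always agree. Let $\rho$ be the ratio of their second terms. Under the assumptions stated there, we prove the following.

1. If $\rho<1$, then $W_n=H^n(1-O(e^{-\eta n}))$. If $\rho>1$, then $W_n=S_n(1+O(e^{-\eta n}))$. In both cases $S_n/H^n$ tends to an explicit constant less than one (Theorems 3.1–3.3).
2. Unless (2) collapses, the ratio $(H^n-W_n)/(H^n-S_n)$ converges. Its limit belongs to an explicit countable set that does not depend on $P$, $\tau$ or $\mu$ (Corollary 3.4).

The asymptotics of $W_n/H^n$ need no smoothness of $P$, and they also cover the Bennett, Bernstein and sub-Gaussian sets of [1]. Section 4 treats the power-law and Gaussian scenarios and shows that every limit in item 2 occurs. The longer proofs are in the appendices.

## 2. Ambiguity Sets for Product Models

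### 2.1. Background and Standing Assumptions

**Assumption 2.1.** The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0+)>0$. The infimum in (1) is attained at some $c\in(1,\infty)$, and $0<E_P[\tau^{c'}]<\infty$ for some $c'>c$. With $p=c/(c-1)$, the function $\Lambda$ is finite and analytic near $p-1$, and $\Lambda''(p-1)>0$.

This assumption is in force throughout. Put $a=1/c$, $b=1/p$ and $f=\tau^c/E_P[\tau^c]$, and define
$$A(u)=\log E_P[f^{1+u}],\qquad B(u)=\log M(p(1+u))-(1+u)\log M(p).$$
Thus $A$ is the cumulant generating function of $\log f$ under $f\,dP$. If $\Lambda=\Lambda_\mu$ and $g(z)=z^p/M(p)$, then $B$ is that of $\log g$ under $g\,d\mu$.

The logarithm of the objective in (1) is convex in $1/c$, and its derivative in that variable is $B'(0)-A'(0)$. Therefore
$$A'(0)=B'(0)\equiv D.$$
This is Bomze's entropy-balance condition for the best Hölder exponent [10]. Write $\bar A(u)=A(u)-Du$ and $\bar B(u)=B(u)-Du$.

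**Definition 2.2.** The *contact order* $k\ge2$ is the least $j$ with $A^{(j)}(0)\ne B^{(j)}(0)$, and $k=\infty$ if there is none. Set
$$\Delta=A^{(k)}(0)-B^{(k)}(0),\qquad \sigma^2=A''(0),\qquad \rho=A''(0)/B''(0).$$

Statements involving $S_n$ use one more assumption.

**Assumption 2.3.** The measure $P$ is atomless and $\Lambda=\Lambda_\mu$. The characteristic functions of $\log f$ under $f\,dP$ and of $\log g$ under $g\,d\mu$ satisfy Cramér's condition $\limsup_{|t|\to\infty}|\varphi(t)|<1$.

Cramér's condition holds when these laws have densities. If $k=\infty$ under Assumption 2.3, then $f$ under $P$ and $g$ under $\mu$ have the same law, so $S_n=W_n=H^n$. This is the case treated in [1].

Below, $E$ denotes expectation under $P^n$, and $f_n=f^{\otimes n}$. The positive constants $C,\eta$ do not depend on $n$ and may change from line to line. Estimates are for large $n$.

### 2.2. Localization in the Rényi Order

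Up to an exponentially small error, only the orders near $p$ matter, and the requirement that $Q$ have mass one can be dropped.

**Lemma 2.4.** *Fix $\delta\in(0,a)$ such that $B$ is analytic with $B''>0$ on $[-\delta,\delta]$, and let*
$$w_n=\sup\{E[f_n^av^b]:\ v\ge0,\ E[v^{1+u}]\le e^{nB(u)}\text{ for }|u|\le\delta\}.\tag{3}$$
*Then $W_n/H^n\le w_n\le W_n/H^n+O(e^{-\eta n})$.*

**Proof.** Under the substitution $v=L^p/M(p)^n$ we have $E[\tau_nL]=H^nE[f_n^av^b]$. The constraint $E[L^\alpha]\le M(\alpha)^n$ becomes $E[v^{1+u}]\le e^{nB(u)}$, where $\alpha=p(1+u)$. This gives the first inequality. For the second, let $v$ be feasible in (3).

*Truncation.* Choose $r>0$ with $B'(-\delta)<D-2r$ and $D+2r<B'(\delta)$. Put $v_1=v\,1\{|n^{-1}\log v-D|\le r\}$. For a small fixed $u>0$,
$$E[v-v_1]\le e^{n(\bar B(u)-ur)}+e^{n(\bar B(-u)-ur)}=O(e^{-\eta n}).$$
By Hölder's inequality, the objective decreases by at most $(E[v-v_1])^b$. The bounds on $v_1$ and convexity of $B$ give
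$$E[v_1^{1+u}]\le e^{nB(\delta)+n(u-\delta)(D+r)}\le e^{nB(u)},\qquad u>\delta,$$
$$E[v_1^{1+u}]\le e^{nB(-\delta)+n(u+\delta)(D-r)}\le e^{nB(u)-nr|u+\delta|},\qquad -a\le u<-\delta.$$
Hence $L_1=(M(p)^nv_1)^b$ satisfies $E[L_1^\alpha]\le M(\alpha)^n$ for every $\alpha\ge1$. Since $M(\alpha)\to1$ as $\alpha\downarrow1$, the second bound also gives a fixed $\alpha_0>1$ with $E[L_1^{\alpha_0}]\le e^{-\eta n}$. On $F=\{L_1>0\}$,
$$n^{-1}\log L_1\ge b\big(B'(-\delta)+\log M(p)\big)\ge\Lambda'(0+)>0.$$

*Normalization.* Let $L_2=(1-M(\alpha_0)^{-n})L_1$. Then $L_2\ge1$ on $F$, so $P^n(F)\le E[L_2]<1$. We can therefore choose $t\in[0,1]$ such that $L=L_2+t1_{F^c}$ has mean one. It satisfies
$$E[L^\alpha]\le1+E[L_2^\alpha]-E[L_2].$$
For $\alpha\ge\alpha_0$, this is at most $1+(1-M(\alpha_0)^{-n})M(\alpha)^n\le M(\alpha)^n$. For $1<\alpha<\alpha_0$, convexity in $\alpha$ bounds it by
$$1+\frac{\alpha-1}{\alpha_0-1}e^{-\eta n}\le1+n(\alpha-1)\Lambda'(0+)\le M(\alpha)^n.$$
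Thus $L\,dP^n\in\mathcal U_n$. The total loss in the objective is $O(e^{-\eta n})$, uniformly in $v$. ∎

## 3. Tightness Properties of the UQ Bound

Define
$$\kappa(\rho)=\left(\frac{\rho^{\,b}}{a+b\rho}\right)^{1/2},\qquad C_k=\frac{ab\,\Delta^2}{2\,k!\,\sigma^{2k}}.$$
The weighted arithmetic-geometric mean inequality gives $\kappa(\rho)<1$ for $\rho\ne1$. The universal constants are
$$\gamma_k=\sup_{y>0}\frac{y^k}{k!\,K_k(y)},\qquad K_k(y)=\begin{cases}e^y-1-y,&k\text{ odd},\\ \cosh y-1,&k\text{ even}.\end{cases}\tag{4}$$
We have $\gamma_2=1$, $\gamma_3\approx0.305$ and $\gamma_4\approx0.407$. For $k\ge3$ the supremum is attained and $0<\gamma_k<1$.

### 3.1. The Worst Case over the Ambiguity Set

**Theorem 3.1.** *Under Assumption 2.1:*

1. *If $k$ is even and $\Delta<0$, or if $k=\infty$, then $W_n/H^n=1-O(e^{-\eta n})$.*
2. *If $k=2$ and $\Delta>0$, then $W_n/H^n\to\kappa(\rho)$.*
3. *In all remaining cases, $1-W_n/H^n\sim\gamma_kC_k\,n^{2-k}$.*

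The proof is in Appendix A.

**Remark.** In part 2, the limiting problem maximizes an affinity with a Gaussian under a bound on the Laplace transform. Kumagai and Hayashi [9] met a related problem in the conversion of distributions, also governed by a variance ratio, with a stochastic-order constraint instead.

### 3.2. Comparison with the Saturating Models

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3 hold. If $k=2$, then $S_n/H^n\to\kappa(\rho)$. If $3\le k<\infty$, then $1-S_n/H^n\sim C_k\,n^{2-k}$.*

The proof is in Appendix B. For $\rho>1$, the two theorems give $W_n\sim S_n$. Appendix C shows that the agreement is much closer.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.3 hold, with $\rho>1$. Then $W_n=S_n(1+O(e^{-\eta n}))$.*

**Remark.** By Hölder's inequality, a saturating model with likelihood ratio $L$ is the worst case for each QoI $L^\lambda$, $\lambda>0$, as in [1, Theorem 6.3]. It is therefore the worst case for every positive mixture of these QoIs. When $\rho>1$, we show that $\tau_n$ is exponentially close to such a mixture on the region that determines the expectation.

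Theorems 3.1 and 3.2 immediately give the share of the gap in (2) that is due to the UQ bound.

**Corollary 3.4.** *Let Assumptions 2.1 and 2.3 hold, with $k<\infty$. Then*
$$\lim_{n\to\infty}\frac{H^n-W_n}{H^n-S_n}=\begin{cases}0,&k\text{ even and }\Delta<0,\\ \gamma_k,&\text{otherwise}.\end{cases}$$

## 4. Examples

### 4.1. Power-Law and Gaussian Ambiguity Sets

Let $\mu$ be the law of $(1-s_0)^{m_0}e^{s_0T_0}$, where $T_0$ is gamma distributed with shape $m_0$ and unit scale. The power-law family of [1, Section 4.1] has $(m_0,s_0)=(1,1-r_0)$, and the Gaussian family has $(m_0,s_0)=(1/2,1-r_0^2)$.

Take $\tau=e^{sT}$, where $T$ is gamma distributed with shape $m$ and unit scale under $P$, and $0<s<1-s_0$. The objective in (1) is finite for $s<1/c<1-s_0$ and diverges at both ends, so both assumptions hold. With $\omega=cs/(1-cs)$,
$$A(u)=-m[u\log(1+\omega)+\log(1-\omega u)].$$
The function $B$ has the same form, with $m_0$ and $\omega_0=ps_0/(1-ps_0)$. The balance condition reads
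$$m(\omega-\log(1+\omega))=m_0(\omega_0-\log(1+\omega_0)),$$
so $\omega>\omega_0$ exactly when $m<m_0$. Also, $A'(0)/A''(0)=\int_0^1t(1+\omega t)^{-1}dt$ is strictly decreasing in $\omega$. Hence $\rho-1$ has the sign of $m_0-m$.

Up to exponentially small relative errors, the worst case is therefore the UQ bound when $m>m_0$, and the saturating value when $m<m_0$. This threshold depends on neither $s$ nor $r_0$.

### 4.2. Constructing a Prescribed Contact Order

Fix a power-law scenario, an order $p>1$ with $M(p)<\infty$, and $k\ge2$. The law $\nu$ of $\log g$ under $g\,d\mu$ has a density bounded below on some compact interval. By linear independence, there is a bounded $h$ supported in that interval which is orthogonal to $e^{-y},1,y,\dots,y^{k-1}$ but not to $y^k$.

For small $t\ne0$, set $P(dy)=e^{-y}(\nu(dy)+t\,h(y)dy)$ and $\tau(y)=e^{y/c}$, where $c=p/(p-1)$. Then $P$ is a probability measure, $f=e^y$, and $A'(0)=B'(0)$. By convexity, $c$ is optimal in (1). The contact order is $k$, and $\Delta$ changes sign with $t$. Thus every case of Corollary 3.4 occurs.

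## Appendix A. Proof of the Worst-Case Asymptotics

By Lemma 2.4, it suffices to prove Theorem 3.1 with $w_n$ in place of $W_n/H^n$, for one sufficiently small $\delta\le1/2$.

**Part 1.** Here $A\le B$ near zero, so $v=f_n$ is feasible and $w_n=1$.

In the other parts $\sigma>0$. Let $\mathbb E$ denote expectation under $f_n\,dP^n$, and set
$$N=\sigma\sqrt n,\quad Y=\log f_n,\quad X=\frac{Y-nD}{N},\quad m_n(\theta)=e^{n\bar A(\theta/N)},\quad\tilde m_n(\theta)=e^{n\bar B(\theta/N)}.$$
Then $\mathbb EX=0$, $\mathbb EX^2=1$, and $\mathbb Ee^{\theta X}=m_n(\theta)\to e^{\theta^2/2}$ locally uniformly on $\mathbb C$. In particular, $X$ converges in law to a standard normal variable $G$, whose density we denote by $\phi$. We also use $\mathbb E$ for expectations of limit variables.

We may assume that $v$ vanishes where $f_n$ does. Writing $v=f_nV$, we find that $w_n$ is the supremum of $\mathbb EV^b$ over $V\ge0$ satisfying
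$$\mathbb E[V^{1+\theta/N}e^{\theta X}]\le\tilde m_n(\theta),\qquad|\theta|\le\delta N.\tag{5}$$

**Part 2, upper bound.** Let $V_n$ be feasible. Since $\mathbb EV_n\le1$, every subsequence has a further subsequence along which $(V_n,X)$ converges in law to some $(V,G)$. Uniform integrability gives $\mathbb EV_n^b\to\mathbb EV^b$, and Fatou's lemma gives $\mathbb E[Ve^{\theta G}]\le e^{\theta^2/(2\rho)}$ for all real $\theta$.

Integrate this inequality against a centered normal law in $\theta$ with variance $\lambda=a(\rho-1)<\rho$. This standard device for sub-Gaussian variables [11, Chapter 2] yields $\mathbb E[Ve^{\lambda G^2/2}]\le(\rho/(a+b\rho))^{1/2}$. By Hölder's inequality,
$$\mathbb EV^b\le\big(\mathbb E[Ve^{\lambda G^2/2}]\big)^b\big(\mathbb Ee^{-b(\rho-1)G^2/2}\big)^a\le\kappa(\rho).$$

**Part 2, lower bound.** Choose $\delta$ so that $\tilde m_n(\theta)\ge e^{\theta^2/(4\rho)}$ on the range of (5). Take
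$$V=\sqrt\rho\,e^{-(\rho-1)X^2/2}1_{|X|\le R}.$$
The left side of (5) is at most $\rho e^{R|\theta|}$, so (5) holds outside a fixed compact set of $\theta$. On that compact set, the left side converges uniformly to
$$\int_{-R}^Re^{\theta x}\sqrt\rho\,\phi(\sqrt\rho\,x)\,dx<e^{\theta^2/(2\rho)}.$$
Thus $V$ is feasible for large $n$. Letting $n\to\infty$ and then $R\to\infty$ gives $\mathbb EV^b\to\kappa(\rho)$.

**Part 3, notation.** Put $\epsilon=n^{1-k/2}$ and $\beta=\Delta/(k!\sigma^k)$, so that $C_k=\frac{ab}2k!\beta^2$. Taylor expansion gives
$$d_n(\theta)\equiv n(A-B)(\theta/N)=\epsilon\beta\theta^k(1+O(|\theta|/N)).\tag{6}$$
Write $\mathbb E_\theta[\,\cdot\,]=\mathbb E[\,\cdot\,e^{\theta X}]/m_n(\theta)$ and $u=\theta/N$. Constraint (5) becomes
$$\mathbb E_\theta V^{1+u}\le e^{-d_n(\theta)}.\tag{7}$$

**Part 3, upper bound.** It suffices to consider subsequences of feasible $V_n$ with $1-\mathbb EV_n^b=O(\epsilon^2)$. The convex function $\ell(x)=a+bx-x^b$ has $\ell(1)=\ell'(1)=0$ and $\ell''(1)=ab$. Moreover,
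$$1-\mathbb EV_n^b=\mathbb E\ell(V_n)+b(1-\mathbb EV_n),$$
and both terms on the right are nonnegative. Up to a constant, $\ell$ dominates $(x-1)^2$ on $[0,2]$ and $x$ on $[2,\infty)$. Hence $\xi_n=(V_n\wedge2-1)/\epsilon$ is bounded in $L^2$, and $\mathbb E\xi_n=O(\epsilon)$. Pass to a subsequence along which $(\xi_n,X)$ converges in law to $(\xi,G)$.

For $x\in[0,2]$ and $|u|\le1/2$ we have $|x^{1+u}-x|\le C|u||x-1|$. For fixed $\theta$, (7) therefore implies $\mathbb E_\theta\xi_n\le-\beta\theta^k+o(1)$. Put $e_\theta=e^{\theta G-\theta^2/2}$. By uniform integrability,
$$\mathbb E[\xi e_\theta]\le-\beta\theta^k\quad(\theta\in\mathbb R),\qquad\mathbb E\xi=0.$$
Equality holds at $\theta=0$, so differentiating there gives $\mathbb E[\xi G]=0$.

Take $\theta$ with $\beta\theta^k>0$. Let $\psi=e_\theta-1-\theta G$ if $k$ is odd, and $\psi=(e_\theta+e_{-\theta})/2-1$ if $k$ is even. In both cases $\mathbb E[\xi\psi]\le-\beta\theta^k$ and $\mathbb E\psi^2=K_k(\theta^2)$. The Cauchy–Schwarz inequality, optimized over $\theta$, gives $\mathbb E\xi^2\ge\gamma_kk!\beta^2$. Since $\ell(V_n)\ge\ell(1+\epsilon\xi_n)$, Fatou's lemma yields
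$$\liminf\epsilon^{-2}(1-\mathbb EV_n^b)\ge\tfrac{ab}2\,\mathbb E\xi^2\ge\gamma_kC_k.$$

**Part 3, lower bound.** Let $y_*$ attain (4), and put
$$\theta_*=\operatorname{sgn}(\beta)\sqrt{y_*},\qquad q_*=k!\gamma_k\beta\theta_*^{-k}>0.$$
By the definition of $\gamma_k$,
$$\beta\theta^k\le q_*K_k(\theta_*\theta)\quad(\theta\in\mathbb R),\qquad q_*^2K_k(y_*)=\gamma_kk!\beta^2.\tag{8}$$
For odd $k$, let $\chi_n=e^{\theta_*X}/m_n(\theta_*)$. For even $k$, let $\chi_n$ be the average of this expression over $\pm\theta_*$. Fix $q>q_*$ and $r>\frac12q^2K_k(y_*)$, and define
$$\psi_n=q\big(\chi_n-1-X\,\mathbb E[X\chi_n]\big),\qquad V=\exp(-\epsilon\psi_n-\epsilon^2r).$$
We have $\psi_n\ge-C$ and $\mathbb E\psi_n=\mathbb E[X\psi_n]=0$. We check (7) in two ranges.

*Bounded $\theta$.* The functions $\theta\mapsto\mathbb E_\theta\psi_n$ converge locally uniformly, with their derivatives, to $qK_k(\theta_*\theta)$. Each vanishes to second order at zero. Since $K_k(y)/y^2$ extends to a positive continuous function,
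$$\mathbb E_\theta\psi_n=(q+o(1))K_k(\theta_*\theta)$$
uniformly on any interval $[-R,R]$. All moments of $\psi_n$ under $\mathbb E_\theta$ are bounded there. Expanding the exponential and using (6) and (8) gives, uniformly,
$$\log\mathbb E_\theta V^{1+u}+d_n(\theta)\le-\epsilon(q-q_*-o(1))K_k(\theta_*\theta)+\epsilon^2\big(\tfrac12\mathbb E_\theta\psi_n^2-r+o(1)\big).$$
The function $\mathbb E_\theta\psi_n^2$ converges uniformly to a continuous function whose value at zero is $q^2K_k(y_*)$. So both terms are nonpositive on a fixed neighborhood of zero. On the rest of $[-R,R]$, the negative first term dominates. This proves (7) on $[-R,R]$.

*Large $\theta$.* Choose $\delta$ so that, for $0<|\theta|\le\delta N$,
$$\tfrac12\le\frac{d_n(\theta)}{\epsilon\beta\theta^k}\le2,\qquad m_n(\theta)\ge e^{\theta^2/4},\qquad\epsilon|\beta\theta^k|\le\theta^2/48.$$
Let $R\le|\theta|\le\delta N$, with $R$ large and fixed. We always have $V^{1+u}\le e^{C\epsilon}$, which proves (7) when $\beta\theta^k<0$.

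When $\beta\theta^k>0$, put $t=e^{-3\epsilon\beta\theta^k}\ge e^{-\theta^2/16}$. Under $\mathbb E_\theta$, the event $\{\theta X\le\theta^2/8\}$ has probability at most $e^{-\theta^2/8}\le t/2$. Off this event, $X$ has the sign of $\theta$ and $|X|>|\theta|/8$. The function $\psi_n$ grows exponentially in that direction, uniformly in $n$. Hence $\psi_n\ge12\beta\theta^k$ and $V^{1+u}\le t^2$ there. Consequently
$$\mathbb E_\theta V^{1+u}\le e^{C\epsilon}\big(\tfrac t2+(1-\tfrac t2)t^2\big)\le e^{C\epsilon}t\le e^{-2\epsilon\beta\theta^k}\le e^{-d_n(\theta)}.$$

Thus $V$ is feasible. Its value is
$$\mathbb EV^b=1-\epsilon^2\big(br-\tfrac12b^2q^2K_k(y_*)\big)+o(\epsilon^2).$$
Let $q\to q_*$ and $r\to\frac12q_*^2K_k(y_*)$. By (8), $\limsup\epsilon^{-2}(1-w_n)\le\gamma_kC_k$. ∎

## Appendix B. Proof of the Asymptotics for Saturating Models

We keep the notation of Appendix A; Cramér's condition ensures $\sigma>0$. Since $P^n$ is atomless, $f_n$ is a nonincreasing function of some uniform variable $U$. Let $g_n$ be the nonincreasing function of $U$ that has the law of $z^p/M(p)^n$ under $\mu_n$. By the Hardy–Littlewood inequality, this coupling maximizes the expected product (see [12, Chapter 2] for both facts). Thus
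$$S_n/H^n=E[f_n^ag_n^b].$$

Put $\tilde Y=\log g_n$, $T(y)=P^n(Y>y)$ and $\tilde T(y)=P^n(\tilde Y>y)$. Almost surely $T(Y)\le U\le T(Y-)$, and likewise for $\tilde Y$. Therefore
$$\tilde T(Y+d)<T(Y)\ \Rightarrow\ \tilde Y\le Y+d,\qquad\tilde T(Y+d)>T(Y-)\ \Rightarrow\ \tilde Y>Y+d.\tag{9}$$
The same implications hold with the two variables exchanged.

We need a version of the Bahadur–Ranga Rao argument [13] with an exponentially small remainder.

**Lemma B.1.** *For each small $r>0$, uniformly in real $y$,*
$$e^yT(y)=\frac1{2\pi i}\int_{-ir}^{ir}e^{nA(u)-uy}\frac{du}{1+u}+O(e^{-\eta n}).$$
*The same formula holds for $T(y-)$. With $B$ in place of $A$, it holds for $\tilde T(y)$ and $\tilde T(y-)$.*

**Proof.** The function $e^yT(y)=\mathbb E[e^{y-Y}1_{Y>y}]\le1$ is the density of $Y$ minus an independent standard exponential variable. Let $h=e^{-n}$, and let $J_+$ and $J_-$ be the averages of this density over $[y,y+h]$ and $[y-h,y]$. Monotonicity of $T$ gives
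$$e^{-h}J_+\le e^yT(y)\le e^yT(y-)\le e^hJ_-.$$
By Fourier inversion,
$$J_\pm=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(t)^ne^{-ity}}{1+it}\cdot\frac{1-e^{\mp iht}}{\pm iht}\,dt.$$
The last factor is $1+O(h)$ for $|t|\le r$, and its modulus is always at most $\min(1,2/(h|t|))$. Cramér's condition gives $s\equiv\sup_{|t|>r}|\varphi(t)|<1$. The range $|t|>r$ therefore contributes $O(ns^n)$. ∎

**Proof of Theorem 3.2.** For $y=nD+Nx$, the lemma gives
$$Ne^yT(y)=\frac1{2\pi i}\int_{-irN}^{irN}m_n(\theta)e^{-\theta x}\frac{d\theta}{1+\theta/N}+O(e^{-\eta n}).\tag{10}$$
Replacing $m_n(\theta)$ by $\tilde m_n(\theta)e^{-\theta d/N}$ gives $Ne^{y+d}\tilde T(y+d)$. For small $r$, both $|m_n(it)|$ and $|\tilde m_n(it)|$ are at most $e^{-\eta t^2}$ on the contour. Every estimate below also holds with $T(y-)$ in place of $T(y)$.

*The case $k=2$.* Dominated convergence gives
$$\tilde T(y+d)/T(y)\to e^{-d}\sqrt\rho\,e^{-(\rho-1)x^2/2},$$
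uniformly for bounded $x$ and $d$. By (9), $g_n/f_n=\sqrt\rho\,e^{-(\rho-1)X^2/2}+o(1)$ uniformly on $\{|X|\le R\}$. By the inequalities of Hölder and Chebyshev, the complement contributes at most $R^{-2a}$ to $E[f_n^ag_n^b]$. Hence
$$S_n/H^n\to\rho^{b/2}\,\mathbb Ee^{-b(\rho-1)G^2/2}=\kappa(\rho).$$

*The case $k\ge3$.* Let $|x|\le x_n\equiv\sqrt{4k\log n}$, and let $\tilde O$ hide powers of $\log n$. In (10), discard $|\operatorname{Im}\theta|>\log n$ and move the remaining segment to $\operatorname{Re}\theta=x$. The errors are $O(e^{-\eta\log^2n})$. They are negligible because $\phi(x)\ge n^{-2k}/\sqrt{2\pi}$.

On the new segment, for $d=\tilde O(\epsilon)$, Taylor expansion and (6) give
$$m_n(\theta)=e^{\theta^2/2}\big(1+\tilde O(n^{-1/2})\big),$$
$$m_n(\theta)-\tilde m_n(\theta)e^{-\theta d/N}=\epsilon e^{\theta^2/2}\big(\beta\theta^k+\tilde O(n^{-1/2})\big).$$
At $\theta=x+it$ we have $e^{\theta^2/2-\theta x}=e^{-(x^2+t^2)/2}$. Integrating, and using the Hermite polynomial $\mathrm{He}_k(x)=\mathbb E(x+iG)^k$, we obtain
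$$\log\frac{\tilde T(y+d)}{T(y)}=-d-\epsilon\beta\,\mathrm{He}_k(x)+\tilde O(\epsilon n^{-1/2}).$$
Apply (9) with $d=-\epsilon\beta\,\mathrm{He}_k(X)\pm\epsilon n^{-1/4}$. This yields
$$\tilde Y-Y=-\epsilon\beta\,\mathrm{He}_k(X)+O(\epsilon n^{-1/4})\quad\text{on }\{|X|\le x_n\}.$$
The symmetric estimate shows that $|X|>x_n$ forces $|\tilde Y-nD|>N(x_n-1)$. Chernoff bounds under $f_n\,dP^n$ and $g_n\,dP^n$ then give
$$E[(f_n+g_n)1_{|X|>x_n}]\le n^{-k+o(1)}=o(\epsilon^2).$$
Finally,
$$1-\frac{S_n}{H^n}=E[af_n+bg_n-f_n^ag_n^b]=\mathbb E\big[\ell(e^{\tilde Y-Y})1_{|X|\le x_n}\big]+o(\epsilon^2).$$
Since $\mathbb E[\mathrm{He}_k(X)^2]\to k!$, this equals $\frac{ab}2k!\beta^2\epsilon^2+o(\epsilon^2)$. ∎

## Appendix C. Proof of Exponential Accuracy

Call a sequence $\Phi_n\to\Phi$ *admissible* if the functions are holomorphic on a fixed disc about zero, are real on the real axis, converge uniformly, and satisfy $\Phi(0)=\Phi'(0)=0<\Phi''(0)$. Let $\Phi^*$ denote the local Legendre transform: $\Phi^*(z)=zw-\Phi(w)$, where $\Phi'(w)=z$. The first lemma is a uniform version of the saddle-point approximation [14].

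**Lemma C.1.** *Let $\Phi_n\to\Phi$ be admissible, and let $\chi(w)$ be $1$ or $(1+w)^{-1}$. For each small $r>0$ there is a disc of values $z$ about zero on which*
$$\frac1{2\pi i}\int_{-ir}^{ir}e^{n(\Phi_n(w)-zw)}\chi(w)\,dw=e^{-nI_n(z)},$$
*where $I_n\to\Phi^*$ is admissible.*

**Proof.** For small $r$ and large $n$, we have $\operatorname{Re}\Phi_n''\ge2\lambda>0$ on $|w|\le2r$. For $z$ in a sufficiently small disc, $\Phi_n'(w)=z$ has a unique small solution $w_n(z)$, which is holomorphic in $z$.

Replace the contour by its translate through $w_n(z)$ and two short connecting segments. The real part of $\Phi_n(w)-zw+\Phi_n^*(z)$ is at most $-\lambda t^2$ at $w=w_n+it$. If the disc is small enough, it is at most $-\lambda r^2/2$ on the connecting segments. Rescaling $t$ by $\sqrt n$ shows that the integral equals
$$e^{-n\Phi_n^*(z)}\chi(w_n)\big(2\pi n\Phi_n''(w_n)\big)^{-1/2}(1+o(1)),$$
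uniformly in $z$. It therefore has no zeros. For real $z$ it is real by conjugation symmetry, and hence positive. Taking its holomorphic logarithm proves the claim. ∎

**Lemma C.2.** *Let $\Phi_n\to\Phi$ be admissible. For each small $r_1>0$ there are $r_2>0$ and positive functions $\nu_n$ on $[-r_1,r_1]$ such that $n^{-1}\log\nu_n\to-\Phi^*$ uniformly and*
$$\int_{-r_1}^{r_1}e^{nuz}\nu_n(u)\,du=e^{n\Phi_n(z)}\big(1+O(e^{-\eta n})\big)$$
*uniformly for $z\in[-r_2,r_2]$.*

**Proof.** Set $\nu_n(u)=\frac n{2\pi i}\int_{-ir}^{ir}e^{n(\Phi_n(w)-uw)}dw$. Lemma C.1 gives positivity and the logarithmic limit. Integrating in $u$ gives
$$\frac1{2\pi i}\int_{-ir}^{ir}e^{n\Phi_n(w)}\left[\frac{e^{nr_1(z-w)}}{z-w}+\frac{e^{nr_1(w-z)}}{w-z}\right]dw,$$
where the bracket has a removable singularity at $w=z$.

Choose $d\in(0,r)$ with $\Phi(x)\le r_1|x|/2$ on $[-d,d]$, and let $|z|\le d/2$. Let $\Gamma_\pm$ be the polygonal path with vertices $-ir,\ -ir\pm d,\ ir\pm d,\ ir$. Move the whole integral to $\Gamma_+$, and then move the second term to $\Gamma_-$. The second move produces the residue $e^{n\Phi_n(z)}$.

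At a point $w=x+it$ of $\Gamma_\pm$,
$$\operatorname{Re}(\Phi(w)\mp r_1w)\le\Phi(x)-\lambda t^2-r_1|x|\le-\min(r_1d/2,\lambda r^2)<0.$$
For sufficiently small $r_2$, the two remaining integrals are thus exponentially smaller than the residue. ∎

**Proof of Theorem 3.3.** Apply Lemma C.1 to the constant sequences $\bar A$ and $\bar B$. With Lemma B.1, this gives admissible sequences $I_n\to\bar A^*$ and $\tilde I_n\to\bar B^*$ such that
$$\log T(n(D+z))=-n(D+z+I_n(z))+O(e^{-\eta n}),$$
and likewise for $\tilde T$ and for the left limits. Here $z$ ranges over a fixed real interval about zero, small enough that the main term in Lemma B.1 exponentially dominates its remainder.

On a fixed small disc, define
$$\Psi_n=(\mathrm{id}+I_n)^{-1}\circ(\mathrm{id}+\tilde I_n),\qquad\Phi_n=a(\Psi_n-\mathrm{id}).$$
Since $\rho>1$, the sequence $\Phi_n$ is admissible, and its limit satisfies
$$0<\Phi''(0)=a\left(\frac1{B''(0)}-\frac1{A''(0)}\right)<\frac1{B''(0)}.$$
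We can therefore choose $0<q_1<q_2$ and a small $r_1$ such that
$$\bar B(u)\le q_1u^2,\qquad\Phi^*(u)\ge q_2u^2,\qquad|u|\le2r_1.\tag{11}$$

Take $\nu_n$ and $r_2$ from Lemma C.2, decreasing $r_2$ as needed. Put $\zeta=\tilde Y/n-D$ and $F=\{|\zeta|\le r_2\}$. Since $|I_n'|\le1/2$ near zero, the tail estimates and (9), with the variables exchanged, give
$$Y=n(D+\Psi_n(\zeta))+O(e^{-\eta n})\quad\text{on }F.$$
Hence $a(Y-\tilde Y)=n\Phi_n(\zeta)+O(e^{-\eta n})$ there, and Lemma C.2 yields
$$f_n^a=\big(1+O(e^{-\eta n})\big)\int_{-r_1}^{r_1}g_n^a\,e^{nu\zeta}\nu_n(u)\,du\quad\text{on }F.\tag{12}$$
The symmetric argument shows that $F\supset\{|Y/n-D|\le r_2/2\}$. By a Chernoff bound, $E[f_n1_{F^c}]=O(e^{-\eta n})$.

Now let $Q\in\mathcal U_n$ and $v=(dQ/dP^n)^p/M(p)^n$. For $u>-a$ we have $E[v^{1+u}]\le E[g_n^{1+u}]$, so Hölder's inequality gives
$$E[v^bg_n^{a+u}]\le E[g_n^{1+u}].$$
It also gives $E[f_n^av^b1_{F^c}]=O(e^{-\eta n})$. Since $e^{nu\zeta}=e^{-nuD}g_n^u$, (12) implies
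$$\frac{E_Q[\tau_n]}{H^n}\le\big(1+O(e^{-\eta n})\big)\int_{-r_1}^{r_1}E[g_ne^{nu\zeta}]\,\nu_n(u)\,du+O(e^{-\eta n}).$$

By (12) again, the contribution of $F$ to this integral is at most $(1+O(e^{-\eta n}))S_n/H^n$. For $0<t\le r_1$, a Chernoff bound and (11) show that the contribution of $F^c$ is at most
$$\sum_\pm\int_{-r_1}^{r_1}e^{n[\bar B(u\pm t)-\Phi^*(u)-r_2t]+o(n)}du\le e^{n(Ct^2-r_2t)+o(n)},$$
where $C$ does not depend on $t$. This is exponentially small for small fixed $t$.

We conclude that $W_n/H^n\le S_n/H^n+O(e^{-\eta n})$. Since $S_n/H^n\to\kappa(\rho)>0$, the theorem follows. ∎
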